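\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}

\begin{center}
{\bf\Large When is the order of tasks irrelevant if failures are driven by a non-homogeneous Poisson process?}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A batch of tasks of known lengths, not all equal, is processed on a machine that fails at the points of a non-homogeneous Poisson process with bounded measurable intensity. Repairs are instantaneous, and an interrupted task starts again from the beginning. We prove that all orders have the same expected makespan at every real start time if and only if each task length is a period of the intensity. The makespan distributions then agree as well. If only non-negative start times are considered, the distributions agree exactly when this periodicity holds from the shortest task length onward, whereas the means can agree without it. We also find finitely many shift inequalities on the intensity that are necessary and sufficient for shortest (or longest) processing time first to minimize the makespan stochastically at all real start times and for all positive multiples of the intensity. The proofs rest on an exact interchange formula and a Liouville theorem for a difference equation with variable coefficients.
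\end{abstract}

\section{Problem Description and Literature Review}

We consider a single machine that has to process a batch of tasks of known lengths. The machine fails at the points of a non-homogeneous Poisson process (NHPP) with intensity $\lambda(t)$. It is repaired at once, but all work done on the current task is lost. This is the \emph{preempt-repeat} protocol \cite{Birge}. Zhu, Paul and Aytug \cite{ZPA} asked which order of the tasks minimizes the expected makespan in this model. We ask a question that comes before that one: \emph{for which intensities is there anything to choose?}

Two cases in which the order does not affect the expected makespan are given in \cite{ZPA}. In the first the intensity is constant. In the second it becomes constant before any task can finish \cite[Theorem 9]{ZPA}. There is a third case, in which the intensity never settles down.

\begin{remark}\label{rem:clock}
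Suppose that $\lambda$ is positive and that every task length is a period of $\lambda$. On the clock $\Lambda(t)=\int_0^t\lambda$, failures have unit rate, and the length of a task does not depend on when it starts. The system is then a homogeneous one run on a different clock, and the order is irrelevant. Time changes of this kind are standard. They are applied to restarted tasks in \cite{AIR}.
\end{remark}

One might expect many more examples, since equality of the means of two orders is only one equation per start time. We show that for bounded intensities on the whole time axis, periodicity is the only possibility.

Most earlier work on preempt-repeat sequencing assumes Poisson or renewal failures. For fixed sequences see \cite{Birge,Frostig,Kasap,KasapErr,AP}, and for dynamic policies see \cite{Cai}. Pinedo and Ross \cite{PR} allow NHPP shocks, but in their model an interrupted task is abandoned. Asmussen, Ivanovs and R{\o}nn Nielsen \cite{AIR} study one restarted task under NHPP failures. They derive a delay differential equation for the distribution of its completion time, and our equation \eqref{eq:deriv} is a backward counterpart of theirs. In queueing theory, the best-known result on irrelevance of order is Weber's theorem on exponential servers in series \cite{Weber}.

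The closest work is \cite{ZPA}. It proves that shortest processing time first (SPT) minimizes the expected makespan for decreasing intensities, and longest processing time first (LPT) for increasing ones, under smallness conditions on the intensity or on the tasks. It conjectures that these conditions can be dropped, and it treats a model with at most one failure. For the non-monotone intensities it considers, it reports simulations in which neither rule is optimal. We know of no earlier necessary and sufficient condition in this model, either for irrelevance of the order or for optimality of one of the two rules.

\medskip
\noindent{\bf Real-world settings:} Failure rates that follow the load on a computer system or a network have daily cycles, often on top of a trend. Such rates are not monotone. Our results compare the rate at times separated by a task length or by a difference of task lengths, and so they cover cycles of any amplitude.

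\medskip
\noindent{\bf Technical challenges:} The expected makespan is a nonlinear function of the entire future of $\lambda$. We work with the inverse of the transition operator of a task, which is explicit and local. The commutator of two such inverses has a simple kernel. Equality of means then forces $\lambda$ to be a bounded harmonic function of a random walk whose transition probabilities depend on $\lambda$ itself. For constant transition probabilities, the Choquet--Deny theorem \cite{CD} would give periodicity (see also \cite{Lacz,BDM}). Here the probabilities vary, the steps may be incommensurable, and $\lambda$ is only measurable, so we prove the Liouville theorem that we need. Its proof uses the cancellation of positive and negative mass under a Markov operator, an idea familiar from the zero--two law \cite{OS}.

\medskip
\noindent{\bf Summary of Results:} Let $\lambda$ be bounded and measurable, and let the lengths $a_1\le\dots\le a_n$ not all be equal. Our main result is that the expected makespan is independent of the order at every real start time if and only if every $a_i$ is a period of $\lambda$ (Theorems~\ref{thm:two} and~\ref{thm:n}). For start times $t\ge0$, the distribution is independent of the order if and only if this periodicity holds on $[a_1,\infty)$. On the half-line, equal means do not force exact periodicity (Proposition~\ref{prop:half}), but they do force a weak asymptotic form of it (Proposition~\ref{prop:stable}). Finally, SPT is stochastically optimal at all real start times and for all positive multiples of $\lambda$ if and only if $\lambda(t+a_i-a_{i-1})\le\lambda(t)$ almost everywhere for each $i$, where $a_0=0$. In that case it is optimal even among adaptive policies. The reversed inequalities characterize LPT (Theorem~\ref{thm:spt}).

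\section{Analysis and Results}\label{sec:analysis}

We treat two tasks first and then general batches. All proofs are in the Appendix.

Throughout, $\lambda:\R\to[0,\lambda_+]$ is measurable, with $\lambda_+<\infty$. We write $\Lambda(t)=\int_0^t\lambda$ and $\Lambda(s,t)=\Lambda(t)-\Lambda(s)$. An intensity given on $[0,\infty)$ is extended by zero, which does not affect batches started at $t\ge0$. We call $c$ a \emph{period} of $\lambda$ if $\lambda(t+c)=\lambda(t)$ for almost every $t$, and a \emph{period on $[r,\infty)$} if this holds for almost every $t\ge r$.

Let $w=(w_1,\dots,w_m)$ be a sequence of positive task lengths. We denote by $\tau_w(t)$ the time at which the last task finishes when the tasks are processed in this order, without idling, from time $t$. The expected makespan is
\[
M_w(t)=\E[\tau_w(t)]-t .
\]

\subsection{Two Tasks}

Let $\Lip$ be the space of Lipschitz functions on $\R$, and let $\iota(t)=t$. For $g\in\Lip$ define
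\[
K_ag(t)=\E[g(\tau_a(t))].
\]
By the strong Markov property, $\E[g(\tau_w(t))]=K_wg(t)$, where $K_w=K_{w_1}\cdots K_{w_m}$. In particular $M_w=K_w\iota-\iota$. Although $K_a$ involves arbitrarily many failures, its inverse has a closed form.

\begin{lemma}\label{lem:inverse}
The operator $K_a$ is a linear bijection of $\Lip$, with inverse
\begin{equation}\label{eq:J}
J_au(t)=u(t)-\int_{t-a}^{t}e^{\Lambda(y,t)}u'(y)\,dy .
\end{equation}
If $g'\ge c\ge0$ almost everywhere, then $(K_ag)'\ge ce^{-\lambda_+a}$ almost everywhere.
\end{lemma}

Now fix $0<a<b$ and put $d=b-a$. For $s\in\R$ define
\begin{equation}\label{eq:H}
H(s,x)=
\begin{cases}
\displaystyle\int_{s+a}^{s+a+x}[\lambda(y+d)-\lambda(y)]\,dy, & 0\le x\le a,\\[3mm]
\displaystyle\int_{s+x}^{s+b}[\lambda(y+a)-\lambda(y)]\,dy, & a\le x\le b.
\end{cases}
\end{equation}
The two expressions agree at $x=a$, so $H$ is continuous. To first order in $\lambda$, $H(s,x)$ is the probability that the order $(a,b)$, started at $s$, wastes more than $x$ units of time, minus the same probability for $(b,a)$. The next result shows that this one-failure quantity governs the comparison with any number of failures.

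\begin{proposition}\label{prop:swap}
Let $C=J_aJ_b-J_bJ_a$. For every $u\in\Lip$ and $s\in\R$,
\begin{equation}\label{eq:C}
Cu(s+a+b)=\int_0^bH(s,x)\,e^{\Lambda(s+x,\,s+a+b)}\,u'(s+x)\,dx .
\end{equation}
Moreover,
\begin{equation}\label{eq:swap}
K_aK_b-K_bK_a=K_aK_b\,C\,K_bK_a .
\end{equation}
\end{proposition}

Thus $M_{a,b}(t)-M_{b,a}(t)$ is an integral of $H$ against a non-negative weight. If $H$ changes sign, this integral can vanish by cancellation. Our main theorem says that such cancellation cannot occur at all start times.

\begin{theorem}\label{thm:two}
Let $0<a<b$. The following are equivalent.

(i) $M_{a,b}(t)=M_{b,a}(t)$ for every $t\in\R$.

(ii) $K_aK_bg=K_bK_ag$ on $\R$ for some $g\in\Lip$ with $\operatorname{ess\,inf}g'>0$.

(iii) $\tau_{a,b}(t)$ and $\tau_{b,a}(t)$ have the same distribution for every $t\in\R$.

(iv) Both $a$ and $b$ are periods of $\lambda$.
\end{theorem}

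If $a/b$ is irrational, (iv) says that $\lambda$ is constant almost everywhere. The theorem needs start times in the remote past, as the next result shows.

\begin{proposition}\label{prop:half}
Let $0<a<b$ and $0<\lambda_-\le\lambda_+$. Every measurable $\lambda_0:[0,b)\to[\lambda_-,\lambda_+]$ has a measurable extension $\lambda:[0,\infty)\to[\lambda_-,\lambda_+]$ for which $M_{a,b}(t)=M_{b,a}(t)$ for all $t\ge0$.
\end{proposition}

\subsection{$n$ Tasks}

From now on the batch has lengths $0<a_1\le\dots\le a_n$, with $a_1<a_n$. An \emph{order} is a rearrangement $w$ of these lengths.

\begin{theorem}\label{thm:n}
(i) All orders have the same expected makespan at every start time $t\in\R$ if and only if every $a_i$ is a period of $\lambda$. In that case they also have the same makespan distribution at every start time.

(ii) All orders have the same makespan distribution at every start time $t\ge0$ if and only if every $a_i$ is a period of $\lambda$ on $[a_1,\infty)$.
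\end{theorem}

Part (ii) contains \cite[Theorem 9]{ZPA}, for bounded intensities, and strengthens its conclusion from means to distributions.

Part (i) has a version that involves only a bounded range of start times. Define the cost of the worst order and the defect of periodicity by
\[
\Delta(t)=\max_wM_w(t)-\min_wM_w(t),\qquad
\Theta(t)=\max_i\max_{0\le y\le1}\big|\Lambda(t+y,t+y+a_i)-\Lambda(t,t+a_i)\big| .
\]
Note that $\Theta\equiv0$ if and only if every $a_i$ is a period of $\lambda$.

\begin{proposition}\label{prop:stable}
(i) For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, $\lambda_+$ and the task lengths, such that $\Delta\le\delta$ on $[t-1/\delta,t+1/\delta]$ implies $\Theta(t)\le\eta$.

(ii) As $t\to\infty$, we have $\Delta(t)\to0$ if and only if $\Theta(t)\to0$.
\end{proposition}

\subsection{SPT and LPT under Fluctuating Rates}

We now replace equalities by inequalities. As in \cite{ZPA}, write $\lambda=\bar\lambda f$, where $\bar\lambda>0$ sets the scale of the failure rate. Here $f:\R\to[0,\infty)$ need only be bounded and measurable. Put
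\[
\delta_1=a_1,\qquad \delta_i=a_i-a_{i-1}\quad(2\le i\le n).
\]
An \emph{adaptive policy} selects an unfinished task at the start and after each failure or completion, using the past and possibly independent randomization. The selected task starts at once and runs until it finishes or the machine fails. A policy is \emph{stochastically optimal} in a class if it maximizes, for every deadline, the probability of finishing the batch by that deadline.

\begin{theorem}\label{thm:spt}
The following are equivalent.

(i) For $i=1,\dots,n$, we have $f(t+\delta_i)\le f(t)$ for almost every $t\in\R$.

(ii) For every $\bar\lambda>0$ and every real start time, SPT is stochastically optimal among adaptive policies.

(iii) There are arbitrarily small $\bar\lambda>0$ for which SPT is stochastically optimal among fixed orders at every real start time.

\noindent
For a given start time $t_0$, the conclusion of (ii) needs the inequalities in (i) only for almost every $t\ge t_0$. All these statements hold for LPT when the inequalities in (i) are reversed.
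\end{theorem}

Monotone functions satisfy (i) or its reverse, so the theorem includes the conjecture of \cite{ZPA} for bounded intensities. Its purpose, however, is to identify the exact condition, which is much weaker than monotonicity.

\section{Examples and Discussion}

{\bf A sinusoidal rate:} The simulations in \cite{ZPA} use lengths $2,4,6,8$ and include the rate $\bar\lambda(1+\sin\omega t)$. By Theorem~\ref{thm:n}, if $\omega$ is a multiple of $\pi$, then all $24$ orders have the same makespan distribution. For every other $\omega$ and every $\bar\lambda>0$, each cycle contains a start time at which two orders have different means.

\medskip
\noindent{\bf A cycle with a trend:} For the same batch, let $f(t)=r(t)(1+\sin\pi t)$ with $r$ bounded and positive. Every $\delta_i$ equals $2$. By Theorem~\ref{thm:spt}, SPT is stochastically optimal if $r$ is non-increasing, and LPT is if $r$ is non-decreasing. This holds at every scale, although the rate falls to zero and rises again every two time units.

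\medskip
\noindent{\bf Dependence on the lengths:} Let $f=2$ on $(-\infty,-1)\cup[0,1)$ and $f=1$ elsewhere. Then $f(t+c)\le f(t)$ for all $t$ when $c\ge2$, but not when $c=1$. For lengths $2$ and $5$, SPT is therefore always stochastically optimal. For lengths $2$ and $3$ and any sufficiently small $\bar\lambda$, there is a start time at which it is not.

\medskip
\noindent{\bf Equal means with unequal distributions:} Take $a=1$ and $b=3$, and let $\lambda_0=1$ on $[0,2)$ and $\lambda_0=2$ on $[2,3)$. Proposition~\ref{prop:half} gives an extension for which the two orders have equal means at all $t\ge0$. Since $1$ is not a period on $[1,\infty)$, Theorem~\ref{thm:n}(ii) shows that their distributions differ at some $t\ge0$.

\medskip
\noindent{\bf A check on the interchange formula:} Let the intensity be $0$ up to time $b$ and a constant $\mu>0$ afterwards. Then $H(0,x)=\mu\min\{x,a,d,b-x\}$, and $H(s,\cdot)=0$ for $s\ge d$. The variable $\tau_{a,b}(0)-a-b$ equals $0$ with probability $e^{-\mu a}$ and otherwise exceeds $d$. By \eqref{eq:deriv}, $(K_bK_a\iota)'(x)=e^{\mu(b-x)}$ on $(0,b)$. Proposition~\ref{prop:swap} gives
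\[
M_{a,b}(0)-M_{b,a}(0)=\int_0^bH(0,x)e^{\mu(b-x)}dx=\frac{(e^{\mu a}-1)(e^{\mu d}-1)}{\mu},
\]
in agreement with the direct calculation in \cite[Proposition 4]{ZPA}.

\section{Conclusions}

For a bounded NHPP intensity and task lengths that are not all equal, sequencing has no effect on the expected makespan at any real start time exactly when every task length is a period of the intensity. The same interchange formula identifies the intensities for which SPT or LPT is stochastically optimal at all real start times and all scales. The necessity part of that second result uses small scales, and we have not characterized optimality at one fixed scale or in expectation alone. We also do not know whether Theorem~\ref{thm:two} holds for unbounded intensities or with random repair times.

\newpage
\appendix

\section{Technical Proofs}

Identities that involve derivatives or merely measurable functions are understood almost everywhere. We write $U_c\psi(t)=\int_{t-c}^t\psi(y)\,dy$.

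\subsection{Proofs of Lemma~\ref{lem:inverse} and Proposition~\ref{prop:swap}}

\noindent{\bf Proof of Lemma~\ref{lem:inverse}}
Let $g\in\Lip$ and $u=K_ag$. Each attempt lasts at most $a$ and succeeds with conditional probability at least $e^{-\lambda_+a}$. Hence
\begin{equation}\label{eq:bound}
\|u-g\|_\infty\le ae^{\lambda_+a}\|g'\|_\infty .
\end{equation}
Conditioning on the first failure, as in \cite[Lemma 2]{ZPA}, gives
\begin{equation}\label{eq:first}
u(t)=e^{-\Lambda(t,t+a)}g(t+a)+\int_t^{t+a}\lambda(s)e^{-\Lambda(t,s)}u(s)\,ds .
\end{equation}
The integral operator here has norm at most $1-e^{-\lambda_+a}$ on bounded functions. So $u$ is the only measurable solution of \eqref{eq:first} with $u-g$ bounded.

The right side of \eqref{eq:first} is locally Lipschitz. When we differentiate it, the terms with the factor $\lambda(t)$ cancel by \eqref{eq:first}, leaving
\begin{equation}\label{eq:deriv}
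u'(t)=e^{-\Lambda(t,t+a)}\big[g'(t+a)+\lambda(t+a)\,(u-g)(t+a)\big].
\end{equation}
Therefore $u\in\Lip$, with $\|u'\|_\infty\le(1+\lambda_+ae^{\lambda_+a})\|g'\|_\infty$. If $g'\ge c\ge0$, then $u\ge g$, and \eqref{eq:deriv} gives $u'\ge ce^{-\lambda_+a}$.

Now let $u\in\Lip$ be arbitrary, and put $N_au=u-J_au$. This function is bounded, and so is its derivative
\[
\lambda(t)N_au(t)+u'(t)-e^{\Lambda(t-a,t)}u'(t-a).
\]
Thus $J_au\in\Lip$. Integration by parts gives
\begin{equation}\label{eq:parts}
u(t)=e^{-\Lambda(t,t+a)}J_au(t+a)+\int_t^{t+a}\lambda(s)e^{-\Lambda(t,s)}u(s)\,ds .
\end{equation}
Taking $u=K_ag$ and comparing with \eqref{eq:first}, we get $J_aK_ag=g$. Uniqueness for \eqref{eq:first} gives $K_aJ_au=u$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:swap}}
Identity \eqref{eq:swap} follows by expanding $C$ and using Lemma~\ref{lem:inverse}. For \eqref{eq:C}, note that $C=N_aN_b-N_bN_a$, and put $\phi=e^{-\Lambda}u'$. Then $N_bu=e^{\Lambda}U_b\phi$, and so
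\[
e^{-\Lambda}N_aN_bu=U_a\big(\lambda U_b\phi+(U_b\phi)'\big)=U_a(\lambda U_b\phi)+(U_aU_b\phi)' .
\]
Since $U_a$ and $U_b$ commute,
\begin{equation}\label{eq:CU}
e^{-\Lambda}Cu=U_a(\lambda U_b\phi)-U_b(\lambda U_a\phi).
\end{equation}
Evaluate this at $s+a+b$ and apply Fubini's theorem. For $0<x<a+b$, the coefficient of $\phi(s+x)$ is $\int_{I_1}\lambda-\int_{I_2}\lambda$, where
\[
I_1=(s+b,s+a+b)\cap(s+x,s+x+b),\qquad I_2=(s+a,s+a+b)\cap(s+x,s+x+a).
\]
For $x\le a$, these intervals are $(s+b,s+b+x)$ and $(s+a,s+a+x)$. For $a\le x\le b$, they are $(s+b,s+a+b)$ and $(s+x,s+x+a)$. In both cases the coefficient is $H(s,x)$. For $x\ge b$, the two intervals coincide. This proves \eqref{eq:C}.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:two}}

We first derive a difference equation for $\lambda$. Let $u\in\Lip$ have $\operatorname{ess\,inf}u'>0$. Put $\phi=e^{-\Lambda}u'$ and
\begin{equation}\label{eq:pq}
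p(x)=\frac{\int_{x-d}^{x}\phi}{U_b\phi(x)},\qquad
q(x)=\frac{\int_{x-b}^{x-d}\phi}{U_b\phi(x)}=1-p(x).
\end{equation}
On intervals of length $b$, the function $\phi$ varies by a uniformly bounded factor. So there is $\epsilon>0$ with $p,q\ge\epsilon$ on $\R$. The derivative of the right side of \eqref{eq:CU} at $t$ is
\[
\lambda(t)\big[U_b\phi(t)-U_a\phi(t)\big]+\lambda(t-b)U_a\phi(t-b)-\lambda(t-a)U_b\phi(t-a).
\]
With $t=x+a$, this reads
\begin{equation}\label{eq:dC}
(e^{-\Lambda}Cu)'(x+a)=U_b\phi(x)\,\big[p(x)\lambda(x+a)+q(x)\lambda(x-d)-\lambda(x)\big].
\end{equation}
The following lemma is the Liouville theorem announced in Section 1.

\begin{lemma}\label{lem:liouville}
Let $p$ and $q$ be as in \eqref{eq:pq}. If $h:\R\to\R$ is bounded and measurable, and
\begin{equation}\label{eq:harm}
h(x)=p(x)h(x+a)+q(x)h(x-d)
\end{equation}
for almost every $x$, then $a$ and $d$ are periods of $h$.
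\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:liouville}}
Put $F(x)=h(x+a)-h(x-d)$ and $\Omega=2\|h\|_\infty$. By \eqref{eq:harm},
\begin{equation}\label{eq:incr}
h(x+a)-h(x)=q(x)F(x),\qquad h(x)-h(x-d)=p(x)F(x).
\end{equation}
It therefore suffices to prove that $F=0$.

\smallskip
\emph{Step 1: $F$ is invariant under a Markov operator.}
Define
\[
TG(y)=q(y-d)G(y-d)+p(y+a)G(y+a).
\]
This operator is positive and preserves the integral of a non-negative function. Adding the first identity of \eqref{eq:incr} at $x=y-d$ to the second at $x=y+a$ gives $TF=F$.

Let $F^+$ and $F^-$ be the positive and negative parts of $F$. Since $TF^+\ge\max\{TF,0\}=F^+$, we have
\[
D:=TF^+-F^+=TF^--F^-\ge0 .
\]
Define the flux
\[
Q(y)=\int_{y-d}^{y}q|F|-\int_{y}^{y+a}p|F| .
\]
It is bounded and Lipschitz, and $Q'=|F|-T|F|=-2D$. Hence $Q$ is non-increasing, it has finite limits $Q(\pm\infty)$, and $D\in L^1(\R)$.

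\smallskip
\emph{Step 2: $Q=0$ and $F$ is integrable.}
Fix $k\ge1$ and put $E_k=\sum_{i=0}^{k-1}T^iD\in L^1(\R)$. By induction, $T^kF^\pm=F^\pm+E_k$, so that
\[
\min\{T^kF^+,T^kF^-\}=E_k .
\]
Let $S^\pm(y)=\sum_{j=0}^kF^\pm(y+jb)$. From $y+kd$, one reaches $y+jb$ by $j$ steps $+a$ and $k-j$ steps $-d$. Hence $T^kF^\pm(y+kd)\ge\epsilon^kS^\pm(y)$, and
\[
\min\{S^+(y),S^-(y)\}\le\epsilon^{-k}E_k(y+kd).
\]
On the other hand, the difference of the two sums telescopes:
\[
|S^+(y)-S^-(y)|=|h(y+kb+a)-h(y-d)|\le\Omega .
\]
Together these give $\sum_{j=0}^k|F(y+jb)|\le\Omega+2\epsilon^{-k}E_k(y+kd)$. Integrate this over $y\in[r,r+b]$ and use $|Q(y)|\le\int_{y-d}^{y+a}|F|$. We obtain
\begin{equation}\label{eq:key}
\sum_{j=0}^k|Q(r+d+jb)|\le\int_r^{r+(k+1)b}|F|\le b\Omega+2\epsilon^{-k}\int_{r+kd}^{r+kd+b}E_k .
\end{equation}
Letting $r\to\pm\infty$ gives $(k+1)|Q(\pm\infty)|\le b\Omega$. Since $k$ is arbitrary, both limits are zero, and since $Q$ is monotone, $Q\equiv0$. It follows that $D=0$ and $E_k=0$. Now \eqref{eq:key}, for all $r$ and $k$, shows that $\int_\R|F|\le b\Omega$.

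\smallskip
\emph{Step 3: $F=0$.}
Let $\theta(y)=1/(1+e^{-(\lambda_++1)y})$ and $\rho(y)=\theta(y)\phi(y-d)$. The function $\theta$ is strictly increasing. The function $\rho$ is bounded, because $\phi(y)\le\|u'\|_\infty e^{\lambda_+\max\{-y,0\}}$. As $F$ is integrable, Fubini's theorem gives
\[
0=\int_\R\rho\, Q=\int_\R|F(x)|\left[q(x)\int_x^{x+d}\rho-p(x)\int_{x-a}^x\rho\right]dx .
\]
By \eqref{eq:pq} and the strict monotonicity of $\theta$,
\[
\int_x^{x+d}\rho>\theta(x)p(x)U_b\phi(x),\qquad
\int_{x-a}^x\rho<\theta(x)q(x)U_b\phi(x).
\]
The bracket is therefore strictly positive for every $x$, and so $F=0$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:two}}
Under (iv), $d$ is also a period, so $H=0$. Proposition~\ref{prop:swap} then gives $K_aK_b=K_bK_a$. This implies (iii), because bounded Lipschitz functions determine a distribution. Clearly (iii) implies (i), and (i) implies (ii) with $g=\iota$.

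Assume (ii), and let $u=K_aK_bg=K_bK_ag$. By Lemma~\ref{lem:inverse}, we have $u\in\Lip$ and $\operatorname{ess\,inf}u'>0$, and
\[
Cu=J_aJ_bK_bK_ag-J_bJ_aK_aK_bg=0 .
\]
By \eqref{eq:dC}, $h=\lambda$ solves \eqref{eq:harm}. Lemma~\ref{lem:liouville} shows that $a$ and $d$ are periods of $\lambda$, and hence so is $b$.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:half}}

We need continuity with respect to the intensity. The set of intensities with values in $[0,\lambda_+]$ is compact and metrizable in the weak-$*$ topology of $L^\infty(\R)$.

\begin{lemma}\label{lem:cont}
Suppose that $0\le\lambda_k\le\lambda_+$ and $\lambda_k\to\lambda$ weak-$*$. Let $\Lambda_k$ and $K^{(k)}_w$ correspond to $\lambda_k$. Then $\Lambda_k\to\Lambda$ and $K_w^{(k)}\iota\to K_w\iota$ locally uniformly for every $w$. The Lipschitz constants of $K_w^{(k)}\iota$ are bounded in $k$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:cont}}
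The functions $\Lambda_k$ converge pointwise and are uniformly Lipschitz, so they converge locally uniformly. For the rest we use induction on the number of tasks. Suppose that $g_k\to g$ locally uniformly, with bounded Lipschitz constants, and let $u_k=K_a^{(k)}g_k$. By \eqref{eq:bound} and \eqref{eq:deriv}, $\|u_k-g_k\|_\infty$ and $\|u_k'\|_\infty$ are bounded. So every subsequence of $(u_k)$ has a locally uniformly convergent subsequence. Its limit $u$ satisfies \eqref{eq:first}, and $u-g$ is bounded. Hence $u=K_ag$.
\hfill$\Box$

\medskip
We also use the following fixed point theorem \cite{Gli}. Let $X$ be a non-empty compact convex subset of a locally convex Hausdorff space. Let $\Gamma$ assign to each point of $X$ a non-empty convex subset of $X$, and suppose that $\Gamma$ has a closed graph. Then $\mu\in\Gamma(\mu)$ for some $\mu\in X$.

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:half}}
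Let $X$ be the set of intensities that vanish on $(-\infty,0)$, equal $\lambda_0$ on $[0,b)$, and take values in $[\lambda_-,\lambda_+]$ on $[b,\infty)$. This set is convex and weak-$*$ compact. For $\mu\in X$, let $u^\mu$ be the function $K_bK_a\iota$ computed with intensity $\mu$, and let $p^\mu,q^\mu$ be the corresponding functions \eqref{eq:pq}. For $h\in X$, define $P^\mu h\in X$ by
\[
P^\mu h(x)=p^\mu(x)h(x+a)+q^\mu(x)h(x-d)\quad(x\ge b),\qquad P^\mu h(x)=h(x)\quad(x<b).
\]
The set $\Gamma(\mu)=\{h\in X:P^\mu h=h\}$ is convex. It is non-empty, because the iterates of $P^\mu$, started at the smallest element of $X$, increase to a fixed point.

To see that $\Gamma$ has a closed graph, let $\mu_k\to\mu$ and $h_k\to h$ weak-$*$, with $h_k\in\Gamma(\mu_k)$. By Lemma~\ref{lem:cont}, the derivatives of $u^{\mu_k}$ converge weak-$*$ to that of $u^\mu$, and the integrated intensities converge locally uniformly. So $p^{\mu_k}\to p^\mu$ pointwise and boundedly. Hence $P^{\mu_k}h_k\to P^\mu h$ weak-$*$, and $h\in\Gamma(\mu)$.

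Choose $\lambda\in\Gamma(\lambda)$ and put $u=u^\lambda$. By \eqref{eq:dC}, $e^{-\Lambda}Cu$ is constant on $[a+b,\infty)$. The constant is zero, because $Cu$ is bounded and $\Lambda(t)\to\infty$. Since $\tau_{a,b}(t)\ge t+a+b$, identity \eqref{eq:swap} gives $M_{a,b}-M_{b,a}=K_aK_bCu=0$ on $[0,\infty)$.
\hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:n} and Proposition~\ref{prop:stable}}

For lengths $a<b$ and possibly empty sequences $v$ and $w$, identity \eqref{eq:swap} gives
\begin{equation}\label{eq:adjacent}
K_{v,a,b,w}-K_{v,b,a,w}=K_v(K_aK_b-K_bK_a)K_w=K_{v,a,b}\,C\,K_{b,a,w}.
\end{equation}
Any two orders are connected by adjacent interchanges of this form.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:n}}
(i) If every $a_i$ is a period, then $C=0$ for each pair of distinct lengths. By \eqref{eq:adjacent}, all orders have the same distribution.

Conversely, suppose that the means agree. Given lengths $a<b$ in the batch, place these two tasks last. Then $K_v(K_aK_b-K_bK_a)\iota=0$. Since $K_v$ is injective, Theorem~\ref{thm:two} shows that $a$ and $b$ are periods. Every $a_i$ belongs to such a pair, because $a_1<a_n$.

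(ii) Suppose that every $a_i$ is a period on $[a_1,\infty)$, and let $a<b$ be lengths in the batch. Then $\lambda(y+d)=\lambda(y+b)=\lambda(y)$ for almost every $y\ge a_1$. Hence $H(s,\cdot)=0$ for $s\ge0$, and $Cu=0$ on $[a+b,\infty)$ for every $u\in\Lip$. So the operator in \eqref{eq:adjacent} maps every $g\in\Lip$ to a function that vanishes on $[0,\infty)$, and the distributions agree.

Conversely, suppose that the distributions agree for all $t\ge0$. Take $a=a_1$ and any $b=a_j>a_1$, and place these two tasks first. By \eqref{eq:adjacent} and the surjectivity of $K_{b,a,w}$, we have $K_aK_bCu=0$ on $[0,\infty)$ for every $u\in\Lip$. By \eqref{eq:J}, $J_c\psi(t)$ depends only on the values of $\psi$ on $[t-c,t]$. Applying $J_bJ_a$, we find that $Cu=0$ on $[a+b,\infty)$.

The function $u'$ in \eqref{eq:C} is an arbitrary bounded measurable function, so $H(s,\cdot)=0$ for all $s\ge0$. Differentiating \eqref{eq:H} in $x$ shows that $d$ and $a$ are periods on $[a,\infty)$. Hence so is $b$.
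\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:stable}}
(i) Suppose that the statement fails for some $\eta$. After translation, there are intensities $\lambda_k\le\lambda_+$ with $\Delta_k\le1/k$ on $[-k,k]$ and $\Theta_k(0)>\eta$. By Lemma~\ref{lem:cont}, a weak-$*$ limit point has $\Delta\equiv0$ and $\Theta(0)\ge\eta$. This contradicts Theorem~\ref{thm:n}(i).

(ii) If $\Delta(t)\to0$, then $\Theta(t)\to0$ by (i). Conversely, suppose that $\Theta(t)\to0$ but $\Delta(t_k)\ge\eta>0$ for some $t_k\to\infty$. A weak-$*$ limit point of $\lambda(t_k+\cdot)$ has $\Theta\equiv0$ and $\Delta(0)\ge\eta$. This again contradicts Theorem~\ref{thm:n}(i).
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:spt}}

\noindent{\bf Proof of Theorem~\ref{thm:spt}}
It is clear that (ii) implies (iii).

\smallskip
\emph{(i) implies (ii).} Fix a start time $t_0$, and assume the inequalities in (i) for almost every $t\ge t_0$. Let $a<b$ be lengths in the batch. Both $a$ and $d=b-a$ are sums of some of the $\delta_i$, so $H(s,\cdot)\le0$ for $s\ge t_0$. By \eqref{eq:C}, $Cu\le0$ on $[t_0+a+b,\infty)$ for every non-decreasing $u\in\Lip$.

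By Lemma~\ref{lem:inverse}, $K_a$ maps non-decreasing functions to non-decreasing functions, and $J_bK_a-K_aJ_b=K_aCK_a$. Hence
\begin{equation}\label{eq:push}
J_bK_au\le K_aJ_bu\quad\text{on }[t_0+b,\infty)
\end{equation}
for every non-decreasing $u\in\Lip$. For $a=b$, this holds with equality.

Let $g\in\Lip$ be bounded and non-decreasing. For a set $I=\{i_1<\dots<i_m\}$ of tasks, put $V_I=K_{a_{i_1}}\cdots K_{a_{i_m}}g$, and put $V_\emptyset=g$. Fix $j\in I$. Each operator $K_c$ preserves inequalities that hold on a half-line $[r,\infty)$. We may therefore use \eqref{eq:push} to move $J_{a_j}$ past the factors of $V_I$ that precede $K_{a_j}$, one at a time, until it cancels $K_{a_j}$. This gives
\[
J_{a_j}V_I\le V_{I\setminus\{j\}}\quad\text{on }[t_0+a_j,\infty).
\]
Substituting into \eqref{eq:parts}, we obtain for $t\ge t_0$
\begin{equation}\label{eq:bellman}
V_I(t)\le e^{-\Lambda(t,t+a_j)}V_{I\setminus\{j\}}(t+a_j)+\int_t^{t+a_j}\lambda(s)e^{-\Lambda(t,s)}V_I(s)\,ds .
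\end{equation}

Now consider any adaptive policy, and let $\tau$ be its completion time. Let $t_k$ be the time and $I_k$ the set of unfinished tasks after $k$ attempts, both held fixed once the batch is complete. By \eqref{eq:bellman}, $V_{I_k}(t_k)$ is a bounded submartingale. Each attempt succeeds with conditional probability at least $e^{-\lambda_+a_n}$, so the number of attempts is almost surely finite. Hence
\[
V_{\{1,\dots,n\}}(t_0)\le\E[g(\tau)].
\]
The left side is the corresponding expectation under SPT. Since $g$ is an arbitrary bounded non-decreasing Lipschitz function, SPT is stochastically optimal.

\smallskip
\emph{(iii) implies (i).} Write the SPT order as $(v,a,b,w)$, where $a<b$ are any two adjacent distinct lengths. Let $A$ be the total length of $v$, and $B$ that of $(a,b,w)$. Let $g\in\Lip$ be bounded and non-decreasing, and put $u=K_{b,a,w}g$. For the scales $\bar\lambda$ in (iii), identity \eqref{eq:adjacent} gives
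\begin{equation}\label{eq:sign}
K_{v,a,b}\,Cu\le0\quad\text{on }\R .
\end{equation}

Let $\bar\lambda\to0$ along these scales. By \eqref{eq:bound} and \eqref{eq:deriv}, $u'=g'(\cdot+B)+O(\bar\lambda)$ in $L^\infty$. Also $H=\bar\lambda H_f$, where $H_f$ is given by \eqref{eq:H} with $f$ in place of $\lambda$. Hence, uniformly in $s$,
\[
\bar\lambda^{-1}Cu(s+a+b)=\int_0^bH_f(s,x)\,g'(s+x+B)\,dx+O(\bar\lambda).
\]
In particular, $\bar\lambda^{-1}Cu$ is uniformly bounded. Moreover, $\tau_{v,a,b}(s-A)=s+a+b$ with probability $1-O(\bar\lambda)$. Evaluating \eqref{eq:sign} at $s-A$, dividing by $\bar\lambda$ and passing to the limit, we get
\[
\int_0^bH_f(s,x)\,g'(s+x+B)\,dx\le0\qquad\text{for every }s\in\R .
\]

Since $g$ is arbitrary and $H_f$ is continuous, $H_f\le0$. By \eqref{eq:H}, the functions $f(\cdot+d)-f$ and $f(\cdot+a)-f$ have non-positive integrals over all sufficiently short intervals. They are therefore non-positive almost everywhere. As the adjacent pair varies, $d$ runs through all the non-zero $\delta_i$ with $i\ge2$, and the first pair has $a=\delta_1$. This proves (i).

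\smallskip
\emph{The LPT case.} The reversed inequalities give $H(s,\cdot)\ge0$ for $s\ge t_0$. The identity $J_aK_b-K_bJ_a=-K_bCK_b$ then shows that $J_aK_bu\le K_bJ_au$ on $[t_0+a,\infty)$ for non-decreasing $u\in\Lip$. This replaces \eqref{eq:push}, and the submartingale argument applies with the factors of $V_I$ in LPT order. For necessity, write the LPT order as $(v,b,a,w)$. The inequality \eqref{eq:sign} is then reversed, and the same limit gives $H_f\ge0$.
\hfill$\Box$

\end{document}
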